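# Finite Termination of Block Quasi-Newton Algorithms with Dependent Directions and Inexact Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

O'Leary and Yeremin proved that the block BFGS and DFP algorithms minimize $p$ strictly convex quadratics in $n$ variables with a common Hessian in at most $\lceil n/p\rceil$ steps, provided that every step is an exact subspace minimization and the search directions stay independent. We replace this theorem by a counting law that needs neither hypothesis. We work in exact arithmetic and allow any step with the same range and null space as the block of directions. The *exactness* of a step is the number of independent unsolved combinations of the problems that it minimizes exactly. Let $N_0$ be the dimension of the initial block Krylov space. For all updates between DFP and BFGS, and every positive definite initial matrix, the algorithm must stop when the total exactness reaches $N_0$ and cannot stop before it reaches $N_0/2$. Both bounds are sharp. If the error in the initial matrix is semidefinite, the algorithm stops exactly when the total reaches $N_0$, and a majorization condition characterizes the exactness sequences of terminating runs. For nonsingular linear systems, block Broyden methods with unit steps and nonsingular approximations stop within twice the block grade. The "good" and "bad" methods take exactly $2\lceil n/p\rceil$ steps for almost all data.

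## 1. INTRODUCTION

A block quasi-Newton algorithm treats $p$ related problems at once and maintains one approximation to their common Hessian or Jacobian matrix. The main theoretical support for doing so is the termination theorem of O'Leary and Yeremin [18, Theorem 5]: on quadratics in $n$ variables, block BFGS and block DFP finish in at most $\lceil n/p\rceil$ steps. For linear equations, the same authors give the count $2n/p$ for block Broyden methods under rank conditions [18, Theorem 8].

The first theorem has two hypotheses. The $p$ directions must be independent at every step, which fails as soon as some combination of the problems has been solved. Also, every function must be minimized exactly over the whole search space at every step. If only the first hypothesis is dropped, the outcome can be read from the theory of block conjugate gradients [16]: the number of steps is the block grade of Gutknecht and Schmelzer [12]. After an inexact step, however, the iterates are in general no longer those of block conjugate gradients.

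In this work we drop both hypotheses and keep the updates unchanged. We attach to the current error and matrix $p$ integers, the lengths of its Krylov chains, and show that every step leaves each length unchanged or reduces it by one. We then count the reductions. If $S$ is the block of directions and $\bar g$ the block of new gradients, the relevant quantity is
$$\omega=\operatorname{rank}S-\operatorname{rank}(S^T\bar g).$$
For updates between DFP and BFGS, every terminating run satisfies
$$\tfrac12N_0\le\max(N_0^+,N_0^-)\le\sum_k\omega_k\le N_0. \tag{1}$$
Here $N_0$ is the dimension of the initial block Krylov space, and $N_0^+$ and $N_0^-$ count the eigenvalues of the preconditioned Hessian on that space that are at least one and at most one. If the error in the initial approximation is semidefinite, the sum equals $N_0$. In that case we determine, for each individual problem, all sequences $(\omega_k)$ that occur in terminating runs. The theorem of [18] is the case $\omega_k=p$ for all $k$.

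The closest earlier work on inexact steps is that of Powell [19], who showed for $p=1$ that quadratic termination does not require an exact line search at every iteration. Other single-vector termination results are in [1, 2, 14]. Later work on block updates, such as [7, 15], concerns superlinear rates. For equations, the single-vector theory is due to Gay [8], Gerber and Luk [10], and O'Leary [17]. We know of no earlier treatment of partly exact block steps, and of no earlier form of the lower bound in (1), even for $p=1$. A fuller comparison is given in the last section.

Section 2 develops the Krylov structure and applies it to minimization. Section 3 treats linear equations. Examples and final remarks follow.

## 2. TERMINATION FOR QUADRATIC FUNCTION MINIMIZATION

Let $G\in\mathbb R^{n\times n}$ be nonsingular and $b\in\mathbb R^{n\times p}$. For an iterate $x\in\mathbb R^{n\times p}$ put
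$$g=Gx-b,\qquad e=x-G^{-1}b.$$
If $G$ is symmetric positive definite, the columns of $g$ are the gradients of $p$ quadratics with Hessian $G$. Given an approximation $H=B^{-1}$ to $G^{-1}$, a step of the algorithm is:

1. Form the directions $S=-Hg$.
2. Choose $\alpha\in\mathbb R^{p\times p}$ and set $s=S\alpha$, $\bar x=x+s$, and $y=\bar g-g=Gs$.
3. Replace $H$ by an updated matrix $\bar H$.

As in [18], bars denote the next iteration, and superscripts $(k)$, starting at $k=0$, are used only when needed. A run *terminates after $T$ steps* if $T$ is the first index with $g^{(T)}=0$. Two assumptions hold throughout.

**ASSUMPTION 1.** The matrix $s$ has the same range and null space as $S$.

**ASSUMPTION 2.** The matrices $H$ and $\bar H$ are nonsingular, $\bar Hy=s$, and $\operatorname{range}(\bar H-H)\subseteq\operatorname{range}[s,\,Hy]$.

When $S$ has independent columns, Assumption 1 only says that $\alpha$ is nonsingular, which the update formulas of [18] require anyway. In general it also says that solved combinations of the problems stay solved. Every nonzero scalar step length satisfies it.

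### 2.1. The Krylov Profile

No symmetry is used in this subsection. Write
$$\mathcal K_j(A,v)=\operatorname{range}[v,Av,\dots,A^{j-1}v],\qquad \mathcal K_0(A,v)=\{0\},$$
and put
$$K=HG,\qquad E=K-I,\qquad \mathcal K_j=\mathcal K_j(K,S),\qquad \mathcal S=\mathcal K_1,\qquad \mathcal M=\mathcal K_n.$$
Since $S=-Ke$ and $K$ is nonsingular, $\mathcal M$ is the smallest $K$-invariant subspace containing $\operatorname{range}e$. Let $N=\dim\mathcal M$. The *profile* is the sequence
$$r_j=\dim\mathcal K_{j+1}-\dim\mathcal K_j,\qquad j\ge0.$$
It starts at $r_0=\operatorname{rank}g$. It is nonincreasing, because $K$ maps $\mathcal K_{j+1}/\mathcal K_j$ onto $\mathcal K_{j+2}/\mathcal K_{j+1}$. The *lengths* are
$$\ell_i=\#\{j:r_j\ge i\},\qquad i=1,\dots,p.$$
They are the controllability indices of $(K,S)$ [3], and
$$\dim\mathcal K_j=\sum_i\min(\ell_i,j). \tag{2}$$
Exactly $r_0$ lengths are positive, their sum is $N$, and the largest, $\nu=\ell_1$, is the block grade. Termination means that all lengths are zero. We write $N_0$ and $\nu_0$ for the initial values of $N$ and $\nu$.

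**LEMMA 1.** *For every $j\ge0$, $\ \mathcal S+\bar{\mathcal K}_j=\mathcal K_{j+1}$.*

*Proof.* By the two assumptions, $\bar K$ is the identity on $\mathcal S$, and $\operatorname{range}(\bar K-K)\subseteq\mathcal K_2$. Put $\mathcal L_j=\mathcal S+\bar{\mathcal K}_j$. The case $j=0$ is trivial. For $j=1$ let
$$\mathcal V=\mathcal S+\operatorname{range}e=\mathcal S+\operatorname{range}\bar e.$$
Then $K\mathcal V=\mathcal K_2$ and $\bar K\mathcal V=\mathcal L_1$. The range condition gives $\bar K\mathcal V\subseteq\mathcal K_2$. Both images have dimension $\dim\mathcal V$, so they coincide.

If $\mathcal L_j=\mathcal K_{j+1}$ for some $j\ge1$, then
$$\mathcal L_{j+1}=\mathcal L_j+\bar K\mathcal L_j=\mathcal K_{j+1}+K\mathcal K_{j+1}=\mathcal K_{j+2},$$
since $\bar K-K$ has its range in $\mathcal K_{j+1}$. ∎

Because $\bar E\mathcal S=\{0\}$, the lemma gives
$$\bar{\mathcal K}_{j+1}=\bar{\mathcal S}+\bar E\bar{\mathcal K}_j=\bar{\mathcal S}+\bar E\mathcal K_{j+1},\qquad j\ge0, \tag{3}$$
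and
$$\mathcal M=\mathcal S+\bar{\mathcal M},\qquad \bar E\mathcal M\subseteq\bar{\mathcal M}. \tag{4}$$
In particular, $\mathcal M$ is invariant under $\bar K$.

The difference between the dimensions of two nested subspaces cannot grow if we apply one linear map to both, or add one subspace to both. Hence Lemma 1 gives $r_{j+1}\le\bar r_j$, and (3) gives $\bar r_j\le r_j$ for $j\ge1$. Finally, $\bar r_0\le r_0$, since Assumption 1 implies $\ker e\subseteq\ker\bar e$. This proves an interlacing property.

**THEOREM 1.** *Under Assumptions 1 and 2,*
$$r_{j+1}\le\bar r_j\le r_j\qquad(j\ge0).$$
*Equivalently, $\bar\ell_i\in\{\ell_i,\ell_i-1\}$ for every $i$. In particular, no run terminates in fewer than $\nu_0$ steps.*

We say that the step *shortens* the lengths that decrease.

### 2.2. A Sufficient Condition for Termination

For the rest of Section 2, $G$ and all matrices $H^{(k)}$ are symmetric positive definite. Define the *exactness* of a step by
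$$\omega=\operatorname{rank}S-\operatorname{rank}(S^T\bar g). \tag{5}$$
To interpret it, take $a\in\mathbb R^p$. The vector $xa$ is an iterate for the quadratic with right-hand side $ba$. The new iterate $\bar xa$ minimizes that quadratic over $xa+\mathcal S$ precisely when $a$ belongs to
$$\mathcal X=\ker(S^T\bar g).$$
This space contains $\ker g$, and $\omega=\dim\mathcal X-\dim\ker g$. We call the step *exact* if $S^T\bar g=0$, that is, if $\omega=r_0$.

The substitution $x\mapsto G^{1/2}x$, $H\mapsto G^{1/2}HG^{1/2}$ preserves the assumptions, the profile, and $\omega$. In the proofs we therefore take $G=I$, so that $g=e$, $y=s$, and $K=H$ is symmetric. Let $P$ be the orthogonal projector onto $\mathcal S^\perp$. The exact step is $s=-(I-P)e$. It satisfies Assumption 1, because $S^Te=-e^TKe$ has the same null space as $e$.

**THEOREM 2.** *Let $G$ and all $H^{(k)}$ be symmetric positive definite, and let Assumptions 1 and 2 hold. Then each step shortens at least $\omega$ lengths. Moreover:*

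*(a) The total exactness of a run never exceeds $N_0$. If it reaches $N_0$, the run has terminated.*

*(b) A run has terminated once it contains $\nu_0$ exact steps, consecutive or not.*

*(c) At termination, $H$ agrees with $G^{-1}$ on $G\mathcal M^{(0)}$.*

*Proof.* The matrix $\bar E$ is symmetric and annihilates $\mathcal S$, so its range lies in $\mathcal S^\perp$. Since $\bar{\mathcal M}=\operatorname{range}\bar e+\bar E\bar{\mathcal M}$, we get
$$\dim\,(I-P)\bar{\mathcal M}=\operatorname{rank}(S^T\bar e)=r_0-\omega. \tag{6}$$
The null space of $I-P$ on $\bar{\mathcal M}$ lies in $\mathcal M\cap\mathcal S^\perp$, which has dimension $N-r_0$. Therefore
$$\bar N\le N-\omega. \tag{7}$$
With Theorem 1, this proves the first assertion and (a). An exact step shortens every positive length, and no step increases one. This proves (b).

For (c), the space $\mathcal M\cap\bar{\mathcal M}^\perp$ is invariant under $\bar E$, and by (4) it is mapped into $\bar{\mathcal M}$. Hence $\bar E$ vanishes on it. All later corrections to $K$ are symmetric with range in $\bar{\mathcal M}$, so they vanish on it too. In a terminating run these spaces add up to $\mathcal M^{(0)}$. ∎

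If every step is exact, the run takes exactly $\nu_0$ steps, and $\operatorname{rank}S^{(k)}=r^{(0)}_k$. If the directions are also independent before the last step, then $(\nu_0-1)p<n$, so $\nu_0\le\lceil n/p\rceil$. This recovers Theorem 5 of [18].

The inequality $\nu_0\le\lceil n/p\rceil$ also holds for almost every $x^{(0)}$, whatever $G$, $H^{(0)}$, and $b$ may be. We recall the standard argument. Let $N_*=\sum_\lambda\min(\mu_\lambda,p)$, where the $\mu_\lambda$ are the multiplicities of the eigenvalues of $K$. Then $\dim\mathcal K_j\le\min(jp,N_*)$. List $\min(\mu_\lambda,p)$ independent eigenvectors for each $\lambda$ consecutively, deal them cyclically into $p$ groups, and let the columns of $e$ be the group sums. For this $e$, equality holds for every $j$. It therefore holds outside the zero set of finitely many nonzero polynomials, and there $\nu_0=\lceil N_*/p\rceil$.

**COROLLARY 1.** *In the setting of Theorem 2, suppose that $\omega_k\ge\min(m,\operatorname{rank}g^{(k)})$ at every step, for an integer $m\ge1$. Then the run terminates in at most $\nu_0+(N_0-\nu_0)/m$ steps.*

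*Proof.* Suppose that $u$ exact steps and $v$ other steps have been taken. Theorem 2 gives $u\le\nu_0$ and $u+mv\le N_0$. Hence $u+v\le u+(N_0-u)/m\le\nu_0+(N_0-\nu_0)/m$. ∎

For example, one scalar step length shared by all the problems is enough for termination. Take
$$\alpha=\min_{Sa\ne0}\frac{a^Tg^THga}{a^TS^TGSa}.$$
A minimizing vector lies in the null space of $S^T\bar g=\alpha S^TGS-g^THg$, so $\omega\ge1$. The run therefore terminates in at most $N_0$ steps. At each step the $i$th function decreases by at least $\tfrac12\alpha\,g_i^THg_i$.

### 2.3. A Necessary Condition for Termination

A converse requires some restriction on the update, since the symmetric rank-one formula can terminate without line searches [4]. With $\dagger$ denoting the pseudoinverse, the block BFGS and DFP updates are
$$H_{\rm BFGS}=\big(I-s(y^Ts)^\dagger y^T\big)H\big(I-y(y^Ts)^\dagger s^T\big)+s(y^Ts)^\dagger s^T,$$
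$$H_{\rm DFP}=H-Hy(y^THy)^\dagger y^TH+s(y^Ts)^\dagger s^T.$$
These are the formulas of [18] applied to a basis of $\mathcal S$. They depend on $s$ only through $\mathcal S$.

Take $G=I$ and partition $K$ according to $\mathcal S\oplus\mathcal S^\perp$. Then
$$K=\begin{bmatrix}A&C^T\\C&D\end{bmatrix},\qquad K_{\rm BFGS}=I\oplus D,\qquad K_{\rm DFP}=I\oplus(D-CA^{-1}C^T).$$
By the formula for a partitioned inverse,
$$v^TK_{\rm BFGS}v=v^TKv,\qquad v^TK_{\rm DFP}^{-1}v=v^TK^{-1}v\qquad(v\in\mathcal S^\perp). \tag{8}$$

The *convex class* consists of all symmetric $\bar H$ with
$$H_{\rm DFP}\preceq\bar H\preceq H_{\rm BFGS}.$$
Its members are positive definite. They satisfy Assumption 2, because $K_{\rm BFGS}-\bar K$ is symmetric with range in $\operatorname{range}C\subseteq\mathcal K_2\cap\mathcal S^\perp$. The member used may change from step to step.

Let $N^+$ and $N^-$ be the numbers of eigenvalues of $K|_{\mathcal M}$ that are $\ge1$ and $\le1$ respectively, counted with multiplicity. Then $N^++N^-\ge N$.

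**THEOREM 3.** *Let $G$ and $H^{(0)}$ be symmetric positive definite. For updates in the convex class and any steps satisfying Assumption 1,*
$$\bar N^+\ge N^+-\omega,\qquad \bar N^-\ge N^--\omega. \tag{9}$$
*Hence every terminating run satisfies (1). Both outer bounds in (1) are sharp: exact runs have total exactness $N_0$, and whenever $2p$ divides $n$ there is a terminating block BFGS run with $N_0=n$ and total exactness $n/2$.*

*Proof.* An eigenvector of $K$ that is orthogonal to $\mathcal S$ is orthogonal to all of $\mathcal M$. Thus $\mathcal M\cap\mathcal S^\perp$ contains no eigenvector of $K$.

Let $\mathcal U\subseteq\mathcal M$ be the spectral subspace for the eigenvalues $\ge1$. Then $\dim(\mathcal U\cap\mathcal S^\perp)\ge N^+-r_0$. For a nonzero $v$ in this intersection, $v^TK^{-1}v\le v^Tv$. Equality would force $Kv=v$, which has been excluded. By (8),
$$v^T\bar K^{-1}v\le v^TK_{\rm DFP}^{-1}v=v^TK^{-1}v<v^Tv.$$
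The minimax principle now shows that $\bar K|_{\mathcal M}$ has at least $N^+-r_0$ eigenvalues strictly greater than one.

In the same way, for a nonzero $v\in\mathcal M\cap\mathcal S^\perp$ in the spectral subspace for the eigenvalues $\le1$,
$$v^T\bar Kv\le v^TK_{\rm BFGS}v=v^TKv<v^Tv.$$
So $\bar K|_{\mathcal M}$ has at least $N^--r_0$ eigenvalues strictly less than one.

By (4), every eigenvector of $\bar K$ in $\mathcal M$ with eigenvalue different from one lies in $\bar{\mathcal M}$. The multiplicity of the eigenvalue one on $\bar{\mathcal M}$ is $\dim\bar{\mathcal M}-\dim\bar E\bar{\mathcal M}$. This is at least $r_0-\omega$, by (6) and the inclusion $\bar E\bar{\mathcal M}\subseteq\bar{\mathcal M}\cap\mathcal S^\perp$. Adding the counts gives (9). At termination $N=N^+=N^-=0$, so (7) and (9) give (1). In an exact run, $\sum_k\omega_k=\sum_kr_k^{(0)}=N_0$.

It remains to construct a run with total exactness $n/2$. We first take $p=1$ and $G=I$, and build the run backward. Let $K'$ be positive definite on $\mathbb R^m$, and let $z$ be a cyclic vector for $K'$. Put
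$$K=\begin{bmatrix}\gamma&u^T\\u&K'\end{bmatrix},\qquad e=\begin{bmatrix}t\\z\end{bmatrix},\qquad u=-\frac{K'z}{t}.$$
For large $t$ and $\gamma$ near one, $K$ is positive definite. The direction $-Ke$ is a nonzero multiple of the first coordinate vector. A BFGS step therefore gives $\bar K=1\oplus K'$ and $\bar e=(\delta,z)$, where $\delta\ne t$ can be prescribed. The step is exact if and only if $\delta=0$. By (4), $e$ is cyclic for $K$.

Suppose that a terminating run starts from $(K',e')$, with $e'$ cyclic. We prefix one step in one of two ways.

1. If one is not an eigenvalue of $K'$, take $z=e'$, $\delta=0$, and $\gamma=1+u^T(K'-I)^{-1}u$. The step is exact and leads into the given run. The Schur complement of $K'-I$ in $K-I$ is zero, so one is an eigenvalue of $K$.

2. If one is an eigenvalue of $K'$, it is simple. Let $w$ be a unit eigenvector and write $e'=\beta w+v$ with $v\perp w$. Cyclicity gives $\beta\ne0$. Take $z=\beta w/\sqrt2+v$, $\delta=\beta/\sqrt2$, and $\gamma=1$. The vector $z$ is cyclic and the step is inexact. The isometry that sends $w$ to $(1,w)/\sqrt2$, and each $v'\perp w$ to $(0,v')$, intertwines $K'$ with $\bar K$ and sends $e'$ to $\bar e$. So the step leads into a copy of the given run.

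In the second case one is not an eigenvalue of $K$. Indeed, suppose that $(K-I)(\xi,h)=0$. Multiplying the second block row by $w^T$ gives $\xi=0$, because $w^Tu\ne0$. Then $h$ is a multiple of $w$, and the first row gives $h=0$.

Start from $K'=1$, $e'=1$, which one exact step solves, and alternate the two constructions. In every even dimension $m$ this yields a terminating run with $N_0=m$ and $m/2$ exact steps. The orthogonal direct sum of $p$ copies is the required block run. ∎

### 2.4. All Terminating Runs for a One-Sided Initial Matrix

Call $H^{(0)}$ *one-sided* if $H^{(0)}-G^{-1}$ is positive or negative semidefinite. An example is $H^{(0)}=I/L$ with $L\ge\|G\|$. For such matrices the necessary and sufficient conditions coincide.

A finite sequence $(\omega_k)$ of nonnegative integers is *majorized* by the profile $(r_j)$ if the two have the same sum and, for every $j$, the sum of any $j$ of the $\omega_k$ is at most $r_0+\dots+r_{j-1}$. The Gale–Ryser theorem [6, 20] states that this holds if and only if some matrix of zeros and ones has row sums $\ell_i$ and column sums $\omega_k$.

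**THEOREM 4.** *Let $G$ and $H^{(0)}$ be symmetric positive definite, with $H^{(0)}$ one-sided. Use updates in the convex class and steps satisfying Assumption 1.*

*(a) Every step shortens exactly $\omega$ lengths. In particular, $g^{(T)}=0$ if and only if $\omega_0+\dots+\omega_{T-1}=N_0$.*

*(b) At any iteration, fix $\bar H$ in the convex class and select any collection of the positive lengths. Some step shortens precisely that collection, up to reordering.*

*(c) Fix block BFGS, block DFP, or any rule in the convex class that depends on the current step only through $\mathcal S$. Nonnegative integers $\omega_0,\dots,\omega_{T-1}$, with $\omega_{T-1}>0$, form the exactness sequence of a run terminating after $T$ steps if and only if they are majorized by the initial profile.*

*Proof.* (a) Initially $N^+=N$ or $N^-=N$. Suppose the former; the other case is the same. By (7) and (9),
$$\bar N\ge\bar N^+\ge N-\omega\ge\bar N.$$
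Thus $\bar N=N-\omega$ and $\bar N^+=\bar N$, and induction applies.

(b) Factor $e=e'Q$, where $e'$ has independent columns and $Q$ has independent rows. The steps allowed by Assumption 1 are exactly the products $s'Q$, where $s'$ is allowed for $e'$. We may therefore assume that $p=r_0$.

The proof of Theorem 3 shows that $\bar K|_{\mathcal M}$ has at least $N-p$ eigenvalues different from one. Hence the null space of $\bar E$ on $\mathcal M$ is exactly $\mathcal S$. For $j\ge0$ define
$$\mathcal W_j=\bar K^{-1}\bar E\mathcal K_{j+1}\subseteq\mathcal S^\perp,\qquad \mathcal U_j=\{a\in\mathbb R^p:Pea\in\mathcal W_j\}.$$
These spaces increase with $j$ and do not depend on the choice of $s$. Also $\dim\mathcal W_j=\dim\mathcal K_{j+1}-p$. Equation (3) gives
$$\bar K^{-1}\bar{\mathcal K}_{j+1}=\operatorname{range}\bar e+\mathcal W_j. \tag{10}$$

Apply $P$ to (10). We have $P\bar e=Pe$, and the null space of $P\bar K^{-1}$ is $\mathcal S$. By Lemma 1,
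$$\dim(\operatorname{range}Pe+\mathcal W_j)=\dim\mathcal K_{j+2}-p.$$
Subtracting $\dim\mathcal W_j$ shows that $\mathcal U_j$ has codimension $r_{j+1}$.

Next, $\bar ea\in\mathcal W_j$ if and only if $a\in\mathcal U_j\cap\mathcal X$. Taking dimensions in (10) therefore gives
$$\dim\bar{\mathcal K}_{j+1}=\dim\mathcal K_{j+1}-\dim(\mathcal U_j\cap\mathcal X). \tag{11}$$

Every subspace of $\mathbb R^p$ occurs as $\mathcal X$. Indeed, let $\Pi$ be a projector with that null space, and take
$$s=-(I-P)e\,(I-\tfrac12\Pi).$$
This step satisfies Assumption 1, and $(I-P)\bar e=\tfrac12(I-P)e\,\Pi$. Since $(I-P)e$ has independent columns, $\mathcal X=\ker\Pi$.

Finally, $\dim\mathcal U_j=p-r_{j+1}=\#\{i:\ell_i\le j+1\}$. So there is a basis $a_1,\dots,a_p$ with $\mathcal U_j=\operatorname{span}\{a_i:\ell_i\le j+1\}$ for all $j$. If $J$ indexes the selected lengths, take $\mathcal X=\operatorname{span}\{a_i:i\in J\}$. The last term in (11) is then $\#\{i\in J:\ell_i\le j+1\}$. By (2), this is exactly the effect of shortening the lengths in $J$.

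(c) Given a terminating run, put a one in position $(i,k)$ when step $k$ shortens the $i$th length, and zeros elsewhere. By (a), this matrix has row sums $\ell_i^{(0)}$ and column sums $\omega_k$. Conversely, given such a matrix, label the initial lengths by its rows. At step $k$, use (b) to shorten the lengths marked in column $k$. By (a), that step has exactness $\omega_k$, and all lengths first vanish after $T$ steps. The Gale–Ryser theorem completes the proof. ∎

**COROLLARY 2.** *Assume the hypotheses of Theorem 4, with an update rule as in part (c).*

*(a) For an integer $m\ge1$, the shortest terminating run with all $\omega_k\le m$ has $\max(\nu_0,\lceil N_0/m\rceil)$ steps. This count is attained with probability one if, at each step, $\mathcal X/\ker g$ is a uniformly random subspace of dimension $\min(m,\operatorname{rank}g)$.*

*(b) With unit steps, $\alpha=I$, the run terminates within two steps if $\nu_0\le1$, and never terminates otherwise.*

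*Proof.* (a) The lower bound follows from Theorems 1 and 4(a). For attainment we show that each random step reduces $\tau=\max(\nu,\lceil N/m\rceil)$.

If $r_0\le m$, the step is exact and $\tau=\nu$ drops by one. If $r_0>m$, then almost surely $\dim(\mathcal U_j\cap\mathcal X)=\max(0,m-r_{j+1})$ for all $j$. By (11) and (2), the $m$ largest lengths are shortened. At most $N/\tau\le m$ lengths equal $\tau$, so $\bar\nu\le\tau-1$. Also $\bar N=N-m\le m(\tau-1)$.

(b) With $G=I$, a unit step gives $\bar e=-Ee$ and $S^T\bar e=e^TKEe$. On $\mathcal M$ the matrix $KE$ is semidefinite and has the same null space as $E$. Hence $\operatorname{rank}(S^T\bar e)=\operatorname{rank}\bar e$, and
$$\omega_k=\operatorname{rank}g^{(k)}-\operatorname{rank}g^{(k+1)}.$$
The total exactness is thus at most $r_0^{(0)}$. Termination forces $N_0=r_0^{(0)}$, that is, $\nu_0\le1$. In that case $K^{(1)}$ is the identity on $\mathcal M^{(0)}=\mathcal S^{(0)}$, and a second unit step removes any remaining error. ∎

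## 3. TERMINATION FOR SYSTEMS OF LINEAR EQUATIONS

Now let $G$ be any nonsingular matrix. The block Broyden updates have the form
$$\bar B=B+(y-Bs)c^T,\qquad \bar Bs=y, \tag{12}$$
with $c\in\mathbb R^{n\times p}$. We assume that all $B^{(k)}$ are nonsingular. Then
$$\bar H-H=-H(\bar B-B)\bar H=(s-Hy)c^T\bar H, \tag{13}$$
so Assumption 2 holds. The "good" and "bad" methods are
$$\bar B=B+(y-Bs)s^\dagger,\qquad \bar H=H+(s-Hy)y^\dagger.$$
They correspond to $c^T=s^\dagger$ and $c^T=y^\dagger\bar B$.

**THEOREM 5.** *Let $G$ be nonsingular, and use unit steps with nonsingular updates of the form (12). Then, up to termination,*
$$r^{(0)}_k\le\operatorname{rank}g^{(k)}\le r^{(0)}_{\lfloor k/2\rfloor}. \tag{14}$$
*In particular, the run terminates in at most $2\nu_0$ steps. The same holds if steps $0,2,4,\dots$ are arbitrary steps satisfying Assumption 1.*

*If all steps are unit steps and every updated matrix satisfies the secant equations of the latest $q$ steps (or of all steps, while there are fewer), the run terminates in at most $\nu_0+\lceil\nu_0/q\rceil$ steps.*

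*Proof.* For a unit step, $y-Bs=\bar g$ and $\bar e=-Ee$. Hence
$$\bar K^{-1}=G^{-1}\bar B=K^{-1}+\bar e\,c^T.$$
By induction on $j$, $\mathcal K_j(\bar K^{-1},\bar e)=\mathcal K_j(K^{-1},\bar e)$. For any nonsingular $A$ we have $\mathcal K_j(A^{-1},v)=A^{1-j}\mathcal K_j(A,v)$. It follows that
$$\dim\bar{\mathcal K}_j=\dim\mathcal K_j(\bar K,\bar e)=\dim\mathcal K_j(K,Ee)=\dim E\mathcal K_j. \tag{15}$$

Suppose that $B^{(k+q)}$ satisfies the secant equations of steps $k,\dots,k+q-1$, and that step $k+q$ is a unit step. Repeated use of Lemma 1 gives
$$\mathcal S^{(k)}+\dots+\mathcal S^{(k+q-1)}+\mathcal K_j^{(k+q)}=\mathcal K^{(k)}_{j+q}.$$
The matrix $E^{(k+q)}$ annihilates the first $q$ summands. So (15) yields
$$\dim\mathcal K_j^{(k+q+1)}=\dim E^{(k+q)}\mathcal K^{(k)}_{j+q}\qquad(j\ge0).$$
Taking differences in $j$, we obtain
$$r_j^{(k+q+1)}\le r^{(k)}_{j+q}. \tag{16}$$

With $q=1$ and $k=0,2,4,\dots$, this gives $\operatorname{rank}g^{(2i)}\le r_i^{(0)}$. Theorem 1 shows that the rank is nonincreasing, and it also gives the lower bound in (14). Only the odd-numbered steps had to be unit steps.

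For the last assertion, split $\nu_0$ into $\lceil\nu_0/q\rceil$ positive parts of size at most $q$. By (16), a part of size $q'$ is removed from the grade in $q'+1$ steps. ∎

The inequalities (14) cannot be improved, for any profile.

**THEOREM 6.** *Consider either the good or the bad block Broyden method with unit steps, and let $p\le n$.*

*(a) Let $(r_j)$ and $(p_k)$ be nonincreasing sequences of nonnegative integers with $r_0\le p$, $\sum_jr_j\le n$, and $r_k\le p_k\le r_{\lfloor k/2\rfloor}$. Some problem with initial profile $(r_j)$ has a run with nonsingular matrices and $\operatorname{rank}g^{(k)}=p_k$ up to termination.*

*(b) For almost all $(G,H^{(0)},e^{(0)})$, the matrices remain nonsingular and the run terminates after exactly $2\lceil n/p\rceil$ steps.*

*Proof.* (a) First let $p=1$ and $G=I$. For $1\le\ell\le T\le2\ell$ we construct a run in $\mathbb R^\ell$ with $N_0=\ell$ that terminates after $T$ steps.

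We again work backward. Given a nonsingular $\bar B$, a vector $\bar e$, and $s\ne0$ with $\bar Bs=s$, put
$$e=\bar e-s,\qquad B=\bar B-\bar e\,c^T,$$
where $c=s/(s^Ts)$ for the good method and $c=\bar B^Ts/(s^Ts)$ for the bad method. After scaling $s$ by a large factor, $B$ is nonsingular. Since $c^Ts=1$, we have $Bs=-e$. So $e\ne0$ and $s$ is the unit step from $(B,e)$. By (12) and (13), the chosen update returns $\bar B$.

Suppose that $\bar{\mathcal M}$ is the whole current space. There are two ways to choose $s$.

1. Add a coordinate, replace $\bar B$ by $\bar B\oplus1$, and take $s$ along the new coordinate. The later steps are unaffected. By (4), $\mathcal M$ is the whole enlarged space. The range of $B-I$ lies in the old space, so $B$ has a nonzero fixed vector.

2. If $\bar B$ already has a nonzero fixed vector, take $s$ along it. By (4), $\mathcal M=\bar{\mathcal M}$.

Start in dimension zero and make the first choice $\ell$ times. After $T-\ell$ of these, make the second choice once. This produces the required run.

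For general $p$, let $\ell_i=\#\{j:r_j\ge i\}$ and $T_i=\#\{k:p_k\ge i\}$. The hypothesis says that $\ell_i\le T_i\le2\ell_i$. Form the orthogonal direct sum of the runs for the nonzero pairs $(\ell_i,T_i)$, one for each column. Pad the error with zeros and $B^{(0)}$ with an identity block. Both updates act separately on the summands, so the profile and ranks are as prescribed.

(b) Let $(r_j)$ be the profile with $\dim\mathcal K_j=\min(jp,n)$, and take the example from (a) with $p_k=r_{\lfloor k/2\rfloor}$. The data with this profile and with $G$ and $H^{(0)}$ nonsingular form a Zariski open set containing the example.

Suppose that, on such an open set, the iterates through index $k$ are rational functions of the data without poles, with nonsingular matrices and the ranks $p_0,\dots,p_k$. On real matrices of a fixed rank, the pseudoinverse is a rational function without poles. Thus the next error and updated matrix are also such functions.

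Nonsingularity of the updated matrix and the inequality $\operatorname{rank}g^{(k+1)}\ge p_{k+1}$ are Zariski open conditions, and the example satisfies both. The opposite inequality follows from (14). By induction, the ranks equal $p_k$ up to termination on a nonempty Zariski open set, whose complement has measure zero. The first zero of $(p_k)$ is at $k=2\lceil n/p\rceil$. ∎

When $2n/p$ is an odd integer, the count in (b) exceeds the count $2n/p$ of [18] by one. The last two blocks of steps then have rank $p/2$, so dependent directions occur for almost all data.

## 4. SOME EXAMPLES

Let $G=\operatorname{diag}(1,2,\dots,12)$, $H^{(0)}=I$, and $p=3$. The initial matrix is one-sided. Partition the coordinates into three sets, and let the columns of $e^{(0)}$ be their indicator vectors. The lengths are then the sizes of the sets, and $N_0=12$. Table 1 gives the step counts that follow from Section 2.

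**TABLE 1.** Fewest steps to termination for block BFGS or DFP

| Lengths | Profile | All steps exact | All $\omega_k\le2$ | All $\omega_k\le1$ | Unit steps |
|---|---|---|---|---|---|
| 4, 4, 4 | 3, 3, 3, 3 | 4 | 6 | 12 | never |
| 6, 4, 2 | 3, 3, 2, 2, 1, 1 | 6 | 6 | 12 | never |
| 10, 1, 1 | 3, then nine 1's | 10 | 10 | 12 | never |

Only the first count in the first row is covered by [18]. The other rows show that the bound $\lceil n/p\rceil$ can fail once the directions become dependent. They also show that some exactness can be given up at no cost: in the second row, two exact combinations per step do as well as exact minimization. In the same row the sequence $3,3,3,1,1,1$ has the correct sum, but it is not majorized by the profile, so no run produces it.

The smallest example in which one-sidedness matters is
$$G=I,\qquad H^{(0)}=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad e^{(0)}=\begin{bmatrix}2\\-1\end{bmatrix}.$$
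Here $N_0=2$ and $N_0^+=N_0^-=1$. The first direction is along the first coordinate, and BFGS gives $H^{(1)}=I$ for every nonzero step length. One inexact step followed by one exact step solves the problem, attaining the lower bound in (1).

## 5. CONCLUDING REMARKS

The termination theorems of O'Leary and Yeremin [18] reflect a single property of block secant updates: no step lengthens a Krylov chain, and no step shortens one by more than a unit. For the convex class with a one-sided initial matrix, the number of chains shortened is exactly $\omega$. For Broyden's methods with unit steps, every remaining chain is shortened at least once in two steps.

Several ingredients have earlier sources. The count $\nu_0$ for runs in which every step is exact agrees with block Krylov theory [12, 16], and we do not claim it as new. For $p=1$, termination with exact searches interspersed among other steps goes back to Powell [19]. The eigenvalue comparison in Theorem 3 is in the spirit of Fletcher's analysis of the convex class [5]. The induction in Lemma 1 and the identity (15) use the feedback invariance of controllability indices [3]. The counting arguments in Corollaries 1 and 2(a) are those of list scheduling and longest-chain-first scheduling [11, 13].

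For $p=1$ and $q=1$, Theorem 5 reduces to the termination theory of [8, 10, 17]. Retaining earlier secant equations is the idea of Gay and Schnabel [9] and Schnabel [21]. The bound $\nu_0+\lceil\nu_0/q\rceil$ has the same form as the generic count for IDR($s$) [22].

The contributions here are the interlacing of profiles under inexact block steps, the two-sided count (1), the classification in Theorem 4, and the sharp rank bounds (14) without an independence hypothesis.

All of these results concern linear problems in exact arithmetic. For initial matrices that are not one-sided, we have sharp bounds on the total exactness but no classification of the terminating runs. The PSB and Greenstadt updates generally violate Assumption 2 and are not covered. A version of the theory with numerical ranks in place of ranks would be needed to treat rounding errors and nonlinear functions.

## REFERENCES

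1. A. Ansari-Önnestam and A. Forsgren, Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems, arXiv:2407.03072.
2. J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban, Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems, arXiv:2605.23761.
3. P. Brunovský, A classification of linear controllable systems, *Kybernetika* 6:173–188 (1970).
4. J. E. Dennis, Jr., and J. J. Moré, Quasi-Newton methods, motivation and theory, *SIAM Rev.* 19:46–89 (1977).
5. R. Fletcher, A new approach to variable metric algorithms, *Comput. J.* 13:317–322 (1970).
6. D. Gale, A theorem on flows in networks, *Pacific J. Math.* 7:1073–1082 (1957).
7. W. Gao and D. Goldfarb, Block BFGS methods, *SIAM J. Optim.* 28:1205–1231 (2018).
8. D. M. Gay, Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.* 16:623–630 (1979).
9. D. M. Gay and R. B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in *Nonlinear Programming 3*, Academic Press, 1978, pp. 245–281.
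10. R. R. Gerber and F. T. Luk, A generalized Broyden's method for solving simultaneous linear equations, *SIAM J. Numer. Anal.* 18:882–890 (1981).
11. R. L. Graham, Bounds for certain multiprocessing anomalies, *Bell System Tech. J.* 45:1563–1581 (1966).
12. M. H. Gutknecht and T. Schmelzer, The block grade of a block Krylov space, *Linear Algebra Appl.* 430:174–185 (2009).
13. T. C. Hu, Parallel sequencing and assembly line problems, *Oper. Res.* 9:841–848 (1961).
14. T. G. Kolda, D. P. O'Leary, and L. Nazareth, BFGS with update skipping and varying memory, *SIAM J. Optim.* 8:1060–1083 (1998).
15. C. Liu, C. Chen, and L. Luo, Symmetric rank-$k$ methods, arXiv:2303.16188.
16. D. P. O'Leary, The block conjugate gradient algorithm and related methods, *Linear Algebra Appl.* 29:293–322 (1980).
17. D. P. O'Leary, Why Broyden's nonsymmetric method terminates on linear equations, *SIAM J. Optim.* 5:231–235 (1995).
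18. D. P. O'Leary and A. Yeremin, The linear algebra of block quasi-Newton algorithms, *Linear Algebra Appl.* 212/213:153–168 (1994).
19. M. J. D. Powell, Quadratic termination properties of minimization algorithms, I and II, *J. Inst. Math. Appl.* 10:333–357 (1972).
20. H. J. Ryser, Combinatorial properties of matrices of zeros and ones, *Canad. J. Math.* 9:371–377 (1957).
21. R. B. Schnabel, Quasi-Newton methods using multiple secant equations, Technical Report CU-CS-247-83, University of Colorado, Boulder, 1983.
22. P. Sonneveld and M. B. van Gijzen, IDR($s$): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.* 31:1035–1062 (2008).
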